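# From Identification to Sample Complexity under Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can be identifiable from a selected population and still be out of reach of every finite sample. Qiu et al. (2026) characterized identifiability of the average treatment effect (ATE) under selection. We characterize its *sample complexity*, for arbitrary classes of propensity scores and selection mechanisms.

When propensities and selection probabilities are bounded below, distinguishing two populations from selected data is, up to a constant factor, as hard as distinguishing them from the selected density observed in Gaussian white noise. No smoothness is needed. Under deterministic selection the two complexities agree up to a square. One explicit inequality on inner products of observed densities then determines the Gaussian complexity up to a square. Neither exponent can be improved. For parametric populations, this inequality is *necessary and sufficient* for polynomial sample complexity. It also determines, up to a constant factor, how many samples are needed to detect any given class of selection mechanisms.

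## 1 Introduction

Biobanks, surveys and clinical studies record only the units that enter them. When entry depends on the outcome, the effect seen in the data can differ from the effect in the population. Qiu et al. (2026) gave a necessary and sufficient condition for the population ATE to be determined by the selected distribution. An analyst, however, holds a sample, and needs to know whether it is large enough.

**Example 1.1 (Selection at unknown sites).** A trial with equal randomization recruits from $K$ equally large sites. Outcomes lie in $[-1,1]$. They are uniform under control and have density $(1+\theta y)/2$ under treatment, with $|\theta|\le 1/2$, so the ATE is $\theta/3$. At no more than a quarter of the sites, participation depends on the outcome. This replaces $\theta$ by some $\theta_x\in[-1/2,1/2]$ and leaves recruitment totals unchanged. The affected sites are unknown.

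Here the ATE is identified by a majority vote over sites. But the vote cannot be taken when most sites contribute few patients. Two-point bounds miss the difficulty, because the model is not convex. Normal approximation fails, because the site samples are small and $\theta_x$ is not smooth in $x$.

We develop a theory that needs neither convexity nor smoothness. Table 1 places it among earlier results, and Appendix A reviews the literature.

| Work | Classes covered | Conclusion | Also necessary? |
|---|---|---|---|
| Qiu et al. (2026) | arbitrary | identifiability | yes |
| Kontonis et al. (2019), Lee et al. (2024) | sets of bounded VC dimension or surface area | sample bound | no |
| Cai et al. (2025) | bounded fat-shattering dimension | sample bound | no |
| Birgé (1983), Donoho and Liu (1991) | convex families | sample bound | yes |
| This paper | arbitrary | sample bound | yes, within the factors of Theorem 3.2 |

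*Table 1: Conditions for recovering a target under unknown distortion of the data.*

**A Gaussian equivalence without smoothness.** Sampling and white noise have the same testing complexity up to constants whenever the relevant densities are bounded above and below (Theorem 3.1). The same holds for minimax squared error, through an explicit conversion of estimators (Theorem 4.1). Classical asymptotic equivalence needs smoothness greater than $1/2$ and is false without it (Nussbaum, 1996; Brown and Zhang, 1998).

**A finite-sample identifiability condition.** The second-moment method is a standard way to prove that a problem is hard. We prove a converse: every hard problem in our setting has a second-moment certificate. This characterizes the sample complexity of the ATE under both deterministic and nondeterministic selection (Theorem 3.2).

**The cost of detecting selection.** Against a known population, the condition is tight up to constants for every selection class (Corollary 3.8).

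## 2 Notations and Definitions

A unit is $V=(X,Y,T)\in\mathcal A=\mathbb R^d\times\mathbb R\times\{0,1\}$. It is observed only if $S=1$. As in Qiu et al. (2026), treatment is unconfounded, and a study is specified by covariate-outcome densities $P_{xy(t)}$, a propensity score $P_{t\mid x}$ and a selection probability $P_{s\mid xyt}$. We group these into a *population* and a *mechanism*:
$$G(x,y,t)=\tfrac12P_{xy(t)}(x,y),\qquad w=2P_{t\mid x}P_{s\mid xyt}\in[0,2].$$
The ATE $\tau_G=\mathbb E[Y(1)-Y(0)]$ depends only on $G$. The selection rate is $\Pr(S=1)=\int w\,dG$, and the observed law is $P_{G,w}=wG/\int w\,dG$.

Let $\mathbb G$ be a class of populations. Let $\mathbb W$ be the class of mechanisms generated by any propensity class and any selection class. Write
$$\mathcal P_\alpha(G)=\Big\{P_{G,w}:w\in\mathbb W,\ \textstyle\int w\,dG\ge\alpha\Big\}.$$
The ATE is *identifiable* when $\tau_G\ne\tau_{G'}$ implies $\mathcal P_\alpha(G)\cap\mathcal P_\alpha(G')=\emptyset$ for all $\alpha>0$. This is the condition of Qiu et al.

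Let $w_{\min}$ be the largest common lower bound of the mechanisms. It is positive in their nondeterministic scenario and zero in their deterministic one. Throughout, $c$ and $C$ are positive absolute constants.

**Definition 2.1 (Sample complexity).** $n(\varepsilon,\alpha)$ is the least $n\ge1$ for which some estimator satisfies $\Pr(|\hat\tau-\tau_G|\le\varepsilon)\ge7/8$, given $n$ independent draws from any $P\in\mathcal P_\alpha(G)$ with $G\in\mathbb G$.

**Definition 2.2 (Testing complexities).** Let $\mathcal P_0,\mathcal P_1$ be nonempty families of bounded densities with respect to a probability measure $\mu$ on $\mathcal A$. Inner products and norms are those of $L^2(\mu)$. The *error* of a test is the sum of its worst-case error probabilities over the two families.

- $N$ is the least $n\ge1$ for which a test based on $n$ draws has error at most $1/4$.
- The *Gaussian experiment at level $\lambda$* reveals $Z(f)=\langle f,p\rangle+\lambda^{-1/2}\xi(f)$ for $f\in L^2(\mu)$. Here $\xi$ is a centered Gaussian process with covariance $\langle f,g\rangle$.
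- $\Lambda$ is the infimum of the levels at which a test based on $Z$ has error at most $1/4$.

Finally, give $\mathbb G$ the metric $\mathrm{TV}(G,G')+|\tau_G-\tau_{G'}|$. Let $H(\delta)$ be one plus the logarithm of the size of its smallest $\delta$-net. For a bounded, Lipschitz, $k$-parameter family, $H(\delta)=O(k\log(1/\delta))$. No complexity measure is imposed on $\mathbb W$.

## 3 ATE Estimability Conditions

Section 3.1 states the condition and the main theorems. Section 3.2 applies them to deterministic and nondeterministic selection, and Section 3.3 relates them to earlier criteria. All proofs are in Appendix B.

### 3.1 A Unified Framework for Sample Complexity

A *prior* is a finitely supported probability distribution.

> **Condition 1 (Separation at level $\lambda$).** The families $\mathcal P_0,\mathcal P_1$ are separated at level $\lambda$ if there are no $q\in L^2(\mu)$ and priors $\pi_i$ on $\mathcal P_i$ such that
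> $$\mathbb E_{p,p'\sim\pi_i}\exp\big(\lambda\langle p-q,\;p'-q\rangle\big)\le2\qquad\text{for } i=0,1,\tag{1}$$
> where $p$ and $p'$ are drawn independently.

By Jensen's inequality, (1) persists when $\lambda$ decreases. Let $D$ be the supremum of the levels at which Condition 1 fails.

**Theorem 3.1 (Gaussian equivalence and its explicit form).** *Suppose $b\le p_0+p_1\le B$ for all $p_0\in\mathcal P_0$ and $p_1\in\mathcal P_1$, where $b\ge0$. Then:*

*(a)* $\ c\max\{b\Lambda,\sqrt\Lambda\}\le N\le C(1+B\Lambda)$.

*(b)* $\ D/2\le\Lambda\le C(D+BD^2)$.

*(c) If $\mathcal P_0=\{p_0\}$, then $D_0/2\le\Lambda\le CD_0$, where $D_0$ is defined as $D$ but with $q=p_0$.*

To apply this to the ATE, take $G,G'\in\mathbb G$ with $|\tau_G-\tau_{G'}|>\varepsilon$. Consider the families $\mathcal P_\alpha(G)$ and $\mathcal P_\alpha(G')$, when nonempty, with $\mu=(G+G')/2$. Let $\Lambda(\varepsilon,\alpha)$ and $D(\varepsilon,\alpha)$ be the suprema of $\Lambda$ and $D$ over all such pairs.

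**Theorem 3.2 (Sample complexity of the ATE).** *For all classes $\mathbb G,\mathbb W$ and all $\varepsilon,\alpha\in(0,1]$, the following hold.*

1. ***(Sufficiency)*** *With $m=1+\Lambda(\varepsilon/2,\alpha/2)/\alpha$,*
$$n(\varepsilon,\alpha)\le C\,m\,H\big(c\min\{\varepsilon,\alpha/m\}\big),\qquad m\le C\Big(1+\frac{D(\varepsilon/2,\alpha/2)}{\alpha}\Big)^2 .$$
2. ***(Necessity)*** *With $\ell=\Lambda(2\varepsilon,\alpha)$,*
$$n(\varepsilon,\alpha)\ge c\max\{w_{\min}\,\ell,\ \sqrt\ell\},\qquad \ell\ge \tfrac12D(2\varepsilon,\alpha).$$

Consider a parametric population class. If $w_{\min}>0$, the sample complexity is $\Lambda$, up to the logarithmic factor $H$ and constant changes in $\varepsilon$ and $\alpha$. For every selection class, it is polynomial if and only if $D$ is polynomial.

Likelihood ratios between populations may be unbounded. The theorem therefore covers the examples of Qiu et al. in which identification comes from the tails.

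**Discussion 3.3 (Meaning of Condition 1).** With point-mass priors, (1) says that two observed laws lie within $O(\lambda^{-1/2})$ of each other. This is an approximate failure of identifiability.

General priors capture a second obstruction. A class may contain many mechanisms whose laws deviate from $q$ in nearly orthogonal directions. Each law is far from $q$, yet a sample from a randomly chosen one looks like a sample from $q$. Theorem 3.2 says that, within the stated factors, no other obstruction exists.

### 3.2 Instantiation of Estimable Scenarios

Let $\overline{\mathbb W}$ be the weak-* closure of $\mathbb W$ in $L^\infty(\mathcal A)$.

**Proposition 3.4 (Uniform consistency).** *Let $\mathbb G$ be compact. Then $n(\varepsilon,\alpha)<\infty$ for all $\varepsilon,\alpha>0$ if and only if the ATE is identifiable for $(\mathbb G,\overline{\mathbb W})$.*

**Discussion 3.5.** This separates the two scenarios of Qiu et al.

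Under nondeterministic selection, the bounds $w_{\min}\le w\le2$ survive closure. If populations with different ATEs have essentially unbounded log-likelihood ratios, the ATE is therefore uniformly estimable, however rich $\mathbb W$ is.

Under arbitrary deterministic selection, the closure contains every $[0,1]$-valued selection probability. With a common propensity, the selections $\min(1,G'/G)$ and $\min(1,G/G')$ make $G$ and $G'$ produce the same law. Two overlapping populations with different ATEs thus rule out uniform estimation. This extends an observation of Daskalakis et al. (2018) for Gaussians.

**Proposition 3.6 (The exponents are optimal).**

*(i) There are families generated by deterministic selection, with $B=4$ and $\Lambda$ arbitrarily large, for which $N\le C\sqrt\Lambda$.*

*(ii) In Example 1.1, for each integer $r\ge2$ there is $\theta_r>0$ with the following property. For uniform $\mu$ and large $K$, the families generated by $\theta=0$ and $\theta=\theta_r$ have $D=O_r(\sqrt K)$ and $N,\Lambda\ge cK^{1-1/r}$.*

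### 3.3 Connections to Conditions in Prior Work

**Corollary 3.7 (Two-point bounds as a special case).** *If $\mathcal P_0$ and $\mathcal P_1$ are convex and at distance $\rho>0$, then $D$ and $\Lambda$ are both of order $\rho^{-2}$.*

This is the classical regime of Birgé (1983) and Donoho and Liu (1991).

The next corollary concerns testing whether selection has occurred. That problem has been studied one class at a time, for instance for convex sets (De et al., 2023) and polynomial threshold functions (De et al., 2024).

**Corollary 3.8 (Detecting selection).** *Let the unselected law $\mu$ be known. Let $\mathbb S$ be any class of selection probabilities, deterministic or not, with $\int s\,d\mu\ge\alpha$. Let $D_0$ be the supremum of the $\lambda$ for which some prior on $\mathbb S$ satisfies*
$$\mathbb E_{s,s'}\exp\left(\lambda\Big[\frac{\int ss'\,d\mu}{\int s\,d\mu\int s'\,d\mu}-1\Big]\right)\le2 .$$
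*Testing no selection against selection from $\mathbb S$ requires at least $cD_0$ samples, and $C(1+D_0/\alpha)$ samples suffice.*

## 4 Estimation

### 4.1 A tournament of tests

The upper bound of Theorem 3.2 is attained by a tournament in the style of Le Cam (1986) and Birgé (1983).

**Algorithm 1.**

1. Take a $\delta$-net of $\mathbb G$. Discard points $G$ for which $\mathcal P_{\alpha/2}(G)$ is empty.
2. Split the sample into an odd number, of order $H(\delta)$, of equal blocks.
3. For every pair of net points whose ATEs differ by more than $\varepsilon/2$, test $\mathcal P_{\alpha/2}(G)$ against $\mathcal P_{\alpha/2}(G')$ on each block. Decide by majority.
4. Return the ATE of any net point that wins all its comparisons.

### 4.2 Converting Gaussian estimators

When all observed laws are comparable to a single measure, the factor $H$ disappears, even for nonparametric populations. Let $R_n$ be the minimax mean squared error for the ATE from $n$ selected units. Let $R^{\rm G}(\lambda)$ be the same risk in the Gaussian experiment.

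**Theorem 4.1 (Equivalence of minimax risks).** *Consider any collection of studies with bounded ATEs whose observed densities satisfy $b\le p\le B$ with respect to a probability measure $\mu$. For every $n\ge1$,*
$$R^{\rm G}(n/b)\ \le\ R_n\ \le\ 2R^{\rm G}\big(n/(2B)\big).$$
*The second inequality also holds when $b=0$.*

So for $b>0$, root-$n$ estimation is possible exactly when it is possible in white noise. The same holds for every polynomial rate.

The conversion is explicit. Draw $J\sim\mathrm{Poisson}(B\lambda)$ and make the replacement
$$\sum_ic_i\,e^{Z(f_i)-\|f_i\|^2/(2\lambda)}\quad\longmapsto\quad\sum_ic_i\prod_{k=1}^{J}\Big(1+\frac{f_i(V_k)}{B\lambda}\Big).\tag{2}$$
In every study, the new estimator has the same bias and no larger variance.

**Discussion 4.2.** In Example 1.1 the observed density is $1+t\theta_xy\in[1/2,3/2]$. The Gaussian experiment reveals $\theta_x+\sqrt{6K/\lambda}\,\xi_x$, with independent standard normal $\xi_x$. The trial is therefore equivalent to a Gaussian location problem with a minority of shifted means. This holds for all $n$ and $K$, even when most sites contribute nobody.

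## 5 Conclusion

Identifiability asks whether two families of observed laws intersect. Their sample complexity is governed by their inner products: up to constants under nondeterministic selection, and up to a square in general. Condition 1 expresses this through one inequality, at the cost of a further square.

**Limitations and future work.** The results concern samples and give no bound on running time. They assume a lower bound on the overall selection rate. The equivalence covers testing and squared error, and does not assert that the Le Cam distance is small. It would be useful to know which nonconvex classes have $\Lambda$ of the same order as $D$.

## Appendix A. Related Works

**Estimation under unknown selection.** Kontonis et al. (2019), Lee et al. (2024) and Cai et al. (2025) bound sample complexity through the complexity of the unknown mechanism. Kouridakis et al. (2026) and H. Liu et al. (2026) treat particular truncation classes, and Ma et al. (2024) treat mean estimation under bounded selection. These works do not give a condition that is necessary for each class. Proposition 3.4 is in the spirit of the topological criteria of Le Cam and Schwartz (1960). Blais and Yoshida (2019) give a qualitative characterization for testing Boolean functions.

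**Comparison of experiments.** The replacement argument in Lemma B.1 follows the tensorization proof for the less-noisy order of channels (Polyanskiy and Wu, 2017; see also Makur and Polyanskiy, 2018). Kunisky (2021) compared $L^2$ norms of low-degree likelihood ratios across Gaussian, Poisson and related models with a simple null. Theorem 4.1 uses the same shared structure of Gaussian and Poisson expansions, at every parameter simultaneously. We do not know of an earlier statement of Theorem 3.1(a) or Theorem 4.1.

**Second moments and conditioning.** The lower bound $\Lambda\ge D/2$ is the classical method of Ingster and Suslina (2003). Our contribution is its converse. Smoothing a test by reverse hypercontractivity is due to J. Liu et al. (2020). Conditioning on earlier observations to simplify a posterior is the pinning, or localization, argument (El Alaoui and Montanari, 2022; Blanc and Valiant, 2025). The moment matching in Proposition 3.6 follows Raskhodnikova et al. (2009).

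## Appendix B. Definitions and Proofs

### B.1 More Definitions

For two laws, define the overlap $o=\int\min(dP,dQ)$ and the affinity $\mathsf a=\int\sqrt{dP\,dQ}$. They satisfy
$$o\le\mathsf a\le\sqrt{o(2-o)},\qquad \mathsf a\ge e^{-\mathrm{KL}/2}.$$
Write $\gamma_v=N(v,I)$. We use five standard facts.

- **(F1)** For dominated families, the infimum of the errors of all tests equals the supremum, over pairs of priors, of the overlap of the two mixtures (Le Cam, 1986, Section 16.4).
- **(F2)** A polynomial $f$ of degree $j$ satisfies $\|f\|_4\le3^{j/2}\|f\|_2$ under any $\gamma_v$ (Janson, 1997). Since $\|f\|_2\le\|f\|_4^{6/7}\|f\|_{1/2}^{1/7}$, it follows that $\|f\|_{1/2}\ge27^{-j}|\mathbb Ef|$.
- **(F3)** Let $Uh(z)=\mathbb E\,h(z/2+\sqrt3\,\xi/2)$ with $\xi\sim\gamma_0$. For $h\ge0$, we have $\mathbb E_{\gamma_0}[1/Uh]\le1/\|h\|_{L^{1/2}(\gamma_0)}$. This is reverse hypercontractivity with exponents $1/2$ and $-1$ (Borell, 1982).
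- **(F4)** For a bounded random vector $p$, $I(p;\sqrt\lambda\,p+\xi)=\frac12\int_0^\lambda\mathrm{mmse}(s)\,ds$. Here $\mathrm{mmse}(s)$ is the Bayes squared error at level $s$, which is nonincreasing (Guo et al., 2005).
- **(F5)** If $0\preceq A\preceq A'$, their entrywise $j$-th powers are ordered in the same way. This follows from the Schur product theorem.

For an experiment $E$, let $\mathsf a_E(\pi_0,\pi_1)$ be the affinity of the two mixtures. Suppose $E$ and $F$ are independent given $p$. Let $r_i$ be the mixture density of the outcome $z$ of $E$ under $\pi_i$, and let $\pi_i^z$ be the posterior. Factoring the joint densities gives
$$\mathsf a_{E\otimes F}(\pi_0,\pi_1)=\int\sqrt{r_0(z)r_1(z)}\;\mathsf a_F(\pi_0^z,\pi_1^z)\,dz.\tag{3}$$
In particular, the supremum of the affinity over priors is submultiplicative.

For finitely many densities, the restriction of $Z$ to their span is sufficient. The Gaussian experiment is then $\gamma_{\sqrt\lambda p}$ in finite dimension. Levels add across independent copies.

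### B.2 Proof of Theorems

**Proof sketch.** For Theorem 3.1(a), we cut both experiments into small steps. To first order, each step depends only on the two posterior means, so the steps can be exchanged one at a time. For (b), we observe part of the data until both posteriors resemble a single point $q$. Lemma B.2 turns this resemblance into (1).

**Lemma B.1.** *Fix priors $\pi_0,\pi_1$. Let $\mathsf a_n$, $\mathsf a_{\rm P}(t)$ and $\mathsf a_{\rm G}(\lambda)$ be the affinities for $n$ draws, for a $\mathrm{Poisson}(t)$ number of draws, and for the Gaussian experiment. Then $\mathsf a_{\rm P}(t)\le\mathsf a_{\rm G}(2t/B)$. If $b>0$, also $\mathsf a_{\rm G}(4t/b)\le\mathsf a_{\rm P}(t)$.*

*Proof.* Take arbitrary priors on the supports of $\pi_0,\pi_1$, with means $m_0,m_1$. Let $E_h$ reveal one draw with probability $h$, and nothing otherwise. Its affinity is
$$1-\frac h2\int\frac{(m_0-m_1)^2}{(\sqrt{m_0}+\sqrt{m_1})^2}\,d\mu .$$
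Since $b\le m_0+m_1\le B$, the denominator lies in $[b,2B]$.

Let $F_\eta$ be the Gaussian experiment at level $\eta\le1$. Its mixture likelihood ratios against $\gamma_0$ are $L_i(z)=\mathbb E_p\exp(\sqrt\eta\langle p,z\rangle-\eta\|p\|^2/2)$. Taylor expansion in $\sqrt\eta$ gives
$$\sqrt{L_i(z)}=1+\tfrac12\sqrt\eta\,\langle m_i,z\rangle+O\big(\eta\, e^{\kappa|z|}\big),$$
where $\kappa$ and the implied constant depend only on the supports. The affinity of $F_\eta$ is therefore
$$1-\tfrac12\mathbb E_{\gamma_0}\big(\sqrt{L_0}-\sqrt{L_1}\big)^2=1-\tfrac\eta8\|m_0-m_1\|^2+O(\eta^{3/2}).$$
Uniformly over priors on these supports, we obtain
$$\mathsf a_{F_{4h/b}}-O(h^{3/2})\le\mathsf a_{E_h}\le\mathsf a_{F_{2h/B}}+O(h^{3/2}).$$

Posteriors stay on the same supports. By (3), these inequalities survive when any common experiment is adjoined. Take $k$ copies of $E_{t/k}$ and replace them one at a time. The accumulated error is $O(k^{-1/2})$.

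The $k$ copies reveal a binomial number of draws, so their affinity is the binomial average of the $\mathsf a_n$. As $k\to\infty$, this tends to $\mathsf a_{\rm P}(t)$. ∎

**Proof of Theorem 3.1(a).** *Upper bound.* Let $\lambda>\Lambda$. For all priors, the overlap at level $\lambda$ is at most $1/4$, so $\mathsf a_{\rm G}(\lambda)\le2/3$. Submultiplicativity and Lemma B.1 give
$$\mathsf a_{\rm P}(3B\lambda)\le\mathsf a_{\rm G}(6\lambda)\le(2/3)^6<0.1 .$$
The sequence $\mathsf a_n$ is nonincreasing, and a Poisson variable is at most twice its mean with probability at least $1/2$. Thus $\mathsf a_{\lceil6B\lambda\rceil}\le0.2$ for all priors. By (F1), $N\le\lceil6B\lambda\rceil$.

*Lower bound for $b>0$.* Similarly, $\mathsf a_{5N}\le(2/3)^5$ for all priors. By Chebyshev's inequality, $\Pr(\mathrm{Poisson}(50N)<5N)\le0.025$. Hence
$$\mathsf a_{\rm G}(200N/b)\le\mathsf a_{\rm P}(50N)\le0.16,$$
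and (F1) gives $\Lambda\le200N/b$.

*Lower bound in general.* Replace every $p$ by $(1-\eta)p+\eta$, where $\eta=1/(8N)$. This changes each $N$-sample law by at most $1/8$ in total variation, so the original test has error at most $1/2$. All affinities at $N$ draws are then at most $\sqrt3/2$. Since $(\sqrt3/2)^{10}<1/4$, the new families can be tested with $10N$ draws.

The new families admit $b=2\eta$, and their Gaussian complexity is $\Lambda/(1-\eta)^2$. The previous bound gives $\Lambda\le8000N^2$. ∎

**Lemma B.2 (Converse to the second-moment method).** *Let $\mathcal U\subset\mathbb R^k$ be finite, and let $M^2=\min_\pi\mathbb E_{u,u'\sim\pi}e^{\langle u,u'\rangle}$ over priors on $\mathcal U$. Every prior $\pi$ on $\mathcal U$ satisfies*
$$\mathsf a\big(\gamma_0,\ \mathbb E_{u\sim\pi}\gamma_{216u}\big)^2\le4/M.$$

*Proof.* The functions $L_u=d\gamma_u/d\gamma_0$ have inner products $e^{\langle u,u'\rangle}$ in $L^2(\gamma_0)$. So $M$ is the least norm in their convex hull. Write the minimizer as $Mf$ with $\|f\|_2=1$. Optimality gives $\mathbb E_{\gamma_u}f=\langle f,L_u\rangle\ge M$ for every $u\in\mathcal U$.

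Let $f=\sum_jf_j$ be the Hermite expansion by degree. For each $u$, some $j=j(u)$ satisfies $\mathbb E_{\gamma_u}f_j\ge2^{-j-1}M$. Define
$$\psi=\sum_{j\le\max_uj(u)}2^{-j-1}|f_j|,\qquad\text{so that}\quad\mathbb E_{\gamma_0}\psi\le1 .$$
The map $v\mapsto\mathbb E_{\gamma_v}f_j$ is homogeneous of degree $j$. With $j=j(u)$, (F2) gives
$$\|\psi\|_{L^{1/2}(\gamma_{108u})}\ge2^{-j-1}\cdot27^{-j}\cdot108^j\cdot2^{-j-1}M=M/4 .$$

Put $\phi=U\psi$. Then $\mathbb E_{\gamma_0}\phi\le1$ and $\phi(216u+z)=U[\psi(108u+\cdot)](z)$. By (F3), $\mathbb E_{\gamma_{216u}}[1/\phi]\le4/M$ for every $u$. For the mixture $Q$, Cauchy–Schwarz gives
$$\mathsf a(\gamma_0,Q)^2\le\mathbb E_{\gamma_0}[\phi]\;\mathbb E_Q[1/\phi]\le4/M.\qquad∎$$

We use the lemma in the following form.

**(∗)** *Suppose a mixture of the laws $\gamma_{\sqrt\lambda p}$, $p\in\mathcal P_i$, has affinity at least $e^{-6}$ with $\gamma_{\sqrt\lambda q}$. Then some prior on $\mathcal P_i$ satisfies (1) at level $c\lambda$ with this $q$.*

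To see this, apply the lemma to the points $\sqrt\lambda(p-q)/216$, with $p$ in the support of the mixing prior. It gives $M^2\le16e^{24}$. Jensen's inequality reduces this constant to $2$ at the cost of an absolute factor in the level.

**Proof of Theorem 3.1(b) and (c).** *Lower bounds.* Suppose (1) holds at level $\lambda$. At level $\lambda/2$, each mixture has $\chi^2$-divergence at most $\sqrt2-1$ from the Gaussian law centered at $q$. Each is therefore within $1/3$ of that law in total variation. Their overlap is at least $1/3$, so $\Lambda\ge\lambda/2$.

*Upper bounds.* Let $0<L<\Lambda$. By (F1), some priors $\pi_0,\pi_1$ have overlap greater than $1/5$ at level $L$. If $\mathcal P_0=\{p_0\}$, then (∗) with $q=p_0$ gives $D_0\ge cL$. This proves (c).

In general, draw a fair bit $A$ and then $p\sim\pi_A$. Put $k=\lceil\sqrt{BL}\rceil$ and $\lambda=L/k$. Let $Z_1,\dots,Z_k$ be independent Gaussian observations of $p$ at level $\lambda$, and write $\mathcal F_j=(Z_1,\dots,Z_j)$. Define
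$$q_j=\mathbb E[p\mid\mathcal F_j],\qquad \Delta_{j,i}=\mathrm{KL}\big(\mathrm{Law}(Z_{j+1}\mid\mathcal F_j,A=i)\ \big\|\ \gamma_{\sqrt\lambda q_j}\big).$$

For any prior and any fixed $q$, the divergence of the mixture from $\gamma_{\sqrt\lambda q}$ equals $\frac\lambda2\mathbb E\|p-q\|^2-I(p;Z)$. Apply this conditionally on $(\mathcal F_j,A)$ and use the chain rule:
$$\sum_{j=0}^{k-1}\mathbb E\Delta_{j,A}=\frac\lambda2\sum_{j=0}^{k-1}\mathrm{mmse}(j\lambda)-I(p;\mathcal F_k\mid A).$$
By (F4),
$$I(p;\mathcal F_k\mid A)\ge I(p;\mathcal F_k)-\log2\ge\frac\lambda2\sum_{j=1}^{k}\mathrm{mmse}(j\lambda)-\log2 .$$
The sums telescope, and $\mathrm{mmse}(0)\le\mathbb E\|p\|^2\le B$. Hence some $j$ satisfies
$$\mathbb E\Delta_{j,A}\le\frac{\lambda B/2+\log2}{k}\le1.2 .$$

Let $\beta=\min_i\Pr(A=i\mid\mathcal F_j)$. Its mean is the Bayes error from $\mathcal F_j$. This is at least the Bayes error from $\mathcal F_k$, which exceeds $1/10$. Since $\mathbb E[\beta(\Delta_{j,0}+\Delta_{j,1})]\le1.2$, some value of $\mathcal F_j$ has $\Delta_{j,0}+\Delta_{j,1}\le12$.

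For that value, both posterior mixtures have affinity at least $e^{-6}$ with the same law $\gamma_{\sqrt\lambda q_j}$. By (∗),
$$D\ge c\lambda\ge \frac{cL}{1+\sqrt{BL}}.$$
Rearranging gives $L\le C(D+BD^2)$. ∎

**Proof of Theorem 3.2.** With $\mu=(G+G')/2$, densities $p_0\in\mathcal P_\alpha(G)$ and $p_1\in\mathcal P_\alpha(G')$ satisfy
$$2w_{\min}\le p_0+p_1\le4/\alpha .$$
So Theorem 3.1 applies, and part (b) gives both inequalities involving $D$.

*(Necessity)* Suppose $|\tau_G-\tau_{G'}|>2\varepsilon$. Thresholding an $\varepsilon$-accurate estimator at the midpoint gives a test with error at most $1/4$. Thus $n(\varepsilon,\alpha)\ge N$ for every such pair. Now apply Theorem 3.1(a).

*(Sufficiency)* By Theorem 3.1(a), every pair compared in Algorithm 1 has a test with error at most $1/4$ on a block of size $m'=\lceil Cm\rceil$. Set $\delta=\min\{\varepsilon/2,\ \alpha/(64m')\}$.

Let $(G,w)$ be the true study, and let $G_0$ be a net point within $\delta$ of $G$. Since $0\le w\le2$,
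$$\int w\,dG_0\ge\alpha-2\delta\ge\alpha/2,\qquad \mathrm{TV}(P_{G,w},P_{G_0,w})\le4\delta/\alpha .$$
So each test involving $G_0$ rejects it on a given block with probability at most $1/4+1/16$.

By Hoeffding's inequality and a union bound, $CH(\delta)$ blocks ensure that $G_0$ wins all its comparisons with probability at least $7/8$. On that event, any other undefeated point has ATE within $\varepsilon/2$ of $\tau_{G_0}$. The output is then within $\varepsilon$ of $\tau_G$. ∎

**Proof of Theorem 4.1.** Estimators may be clipped to a compact interval containing all ATEs. Both experiments are dominated. The clipped estimators therefore form a weak-* compact set on which each risk is lower semicontinuous. By the finite intersection property, each minimax risk is the supremum of the minimax risks over finite subcollections. So fix finitely many studies.

*From Gaussian to selected data.* Consider linear combinations of $e^{Z(f)}$, with $f$ in the span of the observed densities. By uniqueness of Laplace transforms, they are dense in $L^2$ of the sum of the finitely many Gaussian laws. It thus suffices to convert estimators of the form on the left of (2).

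Put $t=B\lambda$ and $a_i=c_ie^{\langle f_i,p\rangle}$. Recall that $\mathbb E\prod_{k\le J}g(V_k)=\exp\big(t\int(g-1)p\,d\mu\big)$. Both sides of (2) therefore have mean $\sum_ia_i$. Their second moments are, respectively,
$$\sum_{i,j}a_ia_j\exp\Big(\frac1\lambda\int f_if_j\,d\mu\Big)\qquad\text{and}\qquad\sum_{i,j}a_ia_j\exp\Big(\frac1t\int f_if_j\,p\,d\mu\Big).$$
Since $p\le B$, the Gram matrix in the second exponent is dominated by that in the first. By (F5), the second moment does not increase.

Take $t=n/2$ and draw $J$ conditionally on $J\le n$. That event has probability at least $1/2$, so the risk at most doubles.

*From selected data to Gaussian.* Symmetrizing an estimator does not increase its risk. By polarization, the products $\prod_{k\le n}f(V_k)$ with $f$ bounded span a dense subspace of the symmetric functions in $L^2(\mu^{\otimes n})$. The observed densities are bounded, so it suffices to convert $\sum_ic_i\prod_kf_i(V_k)$.

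Let $\lambda=n/b$, $\bar f=\int f\,d\mu$ and $\tilde Z(f)=Z(f-\bar f)+\bar f$. The variables $\tilde Z(f_i)$ have means $e_i=\langle f_i,p\rangle$ and known covariance $\Gamma_{ij}=\mathrm{Cov}_\mu(f_i,f_j)/\lambda$. Put $\Sigma_{ij}=\mathrm{Cov}_p(f_i,f_j)$. Since
$$\mathrm{Var}_p(f)=\min_a\int(f-a)^2p\,d\mu\ge b\,\mathrm{Var}_\mu(f),$$
we have $n\Gamma\preceq\Sigma$.

Replace $\prod_kf_i(V_k)$ by the $n$-th derivative at $z=0$ of $\exp(z\tilde Z(f_i)-z^2\Gamma_{ii}/2)$. Both have mean $e_i^n$. The mixed second moments before and after replacement are
$$\sum_{r=0}^n\binom nr\Sigma_{ij}^r(e_ie_j)^{n-r}\qquad\text{and}\qquad\sum_{r=0}^n\binom nr^2r!\;\Gamma_{ij}^r(e_ie_j)^{n-r}.$$
Because $\binom nr r!\le n^r$, (F5) shows that the second matrix is dominated by the first. The risk does not increase in any study. ∎

### B.3 Proof of Propositions

We first record two facts about (1). Write $u=p-q$.

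**(P1)** The left side of (1) equals $\sum_j\lambda^j\|\mathbb Eu^{\otimes j}\|^2/j!$. So (1) implies $\|\mathbb E\,u\otimes u\|_{\rm HS}\le\sqrt2/\lambda$.

**(P2)** If $q$ is the weak limit of a sequence in $\mathcal P_i$, then for every $\lambda$ some prior on $\mathcal P_i$ satisfies (1). Indeed, pass to a subsequence with $|\langle u_j,u_k\rangle|\le\eta$ for $j\ne k$. The uniform prior on $m$ of its terms gives at most $e^{\lambda\eta}+m^{-1}e^{\lambda\sup_j\|u_j\|^2}$. This is below $2$ for small $\eta$ and large $m$.

**Proof of Proposition 3.4.** The set $\overline{\mathbb W}$ is weak-* compact and metrizable.

Suppose $P_{G,w}=P_{G',w'}$, with $w,w'\in\overline{\mathbb W}$ and $\tau_G\ne\tau_{G'}$. Take $\alpha$ below both selection rates. The common density is a weak limit from each of $\mathcal P_\alpha(G)$ and $\mathcal P_\alpha(G')$. By (P2), $D=\infty$ for this pair. Theorem 3.2 gives $n(\varepsilon,\alpha)=\infty$ for small $\varepsilon$.

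Conversely, suppose some sample complexity is infinite. Compactness makes $H$ finite, so $D(\varepsilon,\alpha)=\infty$ for some $\varepsilon,\alpha$. For each $k$, choose $G_k,G_k'$ with ATE gap above $\varepsilon$ for which (1) holds at level $k$.

Enumerate the indicators $f_1,f_2,\dots$ of rational boxes in $\mathcal A$. By (P1), both priors satisfy
$$\mathbb E\sum_{j\le\sqrt k}\langle p-q,f_j\rangle^2\le\sqrt{2/k}.$$
We can therefore choose mechanisms $w_k,w_k'$, with selection rates at least $\alpha$, such that $\int f_j\,d(P_{G_k,w_k}-P_{G_k',w_k'})\to0$ for every $j$.

Pass to a subsequence along which the populations converge in $\mathbb G$ and the mechanisms converge weak-*. The limits have selection rates at least $\alpha$, equal observed laws, and ATE gap at least $\varepsilon$. So identifiability fails for $\overline{\mathbb W}$. ∎

**Proof of Proposition 3.6.** (i) Let $\mu$ be uniform on $[0,1]$, and let $p_0$ be uniform on $[0,\frac12]$. Let $\mathcal P_1$ consist of the uniform densities on $[0,\frac12]\cup A$, where $A\subset[\frac12,1]$ has measure $\delta$. Checking for a draw above $1/2$ shows $N\le C/\delta$.

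Spreading $A$ evenly over finer and finer grids gives a weak limit $q$ with $\|q-p_0\|\le C\delta$. By (P2), $D\ge c/\delta^2$. Hence $\Lambda\ge c/\delta^2$.

(ii) Let $\nu$ be uniform on $[-\frac12,\frac12]$. For small $\theta_r>0$, adding a small polynomial of degree below $r$ to its density gives a probability law $\nu'$ such that
$$\tfrac45\delta_0+\tfrac15\nu\qquad\text{and}\qquad\tfrac45\delta_{\theta_r}+\tfrac15\nu'$$
have equal moments of all orders below $r$. Draw the $\theta_x$ independently from one of these two laws. With probability $1-o(1)$ as $K\to\infty$, at most $K/4$ sites are affected.

The site labels in the sample are uniform and independent of the $\theta_x$. Given the labels, the likelihood is a polynomial in each $\theta_x$, of degree at most the number of units from site $x$. The two mixtures therefore agree unless some site contributes at least $r$ units. That event has probability at most $n^r/K^{r-1}$. Hence $N\ge cK^{1-1/r}$, and Theorem 3.1(a) gives a bound of the same order for $\Lambda$.

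For the bound on $D$, note that the vectors $p-q$ span at most $K+1$ dimensions. By (P1) and Cauchy–Schwarz, (1) implies $\mathbb E\|p-q\|^2\le\sqrt{2(K+1)}/\lambda$ under both priors. But densities from opposite families differ by $\theta_r$ at half the sites or more, so their squared distance is at least $\theta_r^2/12$. Hence $D\le C\sqrt K/\theta_r^2$. ∎

### B.4 Proof of Corollaries

**Proof of Corollary 3.7.** Take point masses at two densities within $2\rho$ of each other, and let $q$ be their midpoint. This gives $D\ge\rho^{-2}\log2$. By convex separation, some unit vector $f$ has $\langle f,p_1-p_0\rangle\ge\rho$ for all pairs. Thresholding $Z(f)$ gives $\Lambda\le C\rho^{-2}$. Theorem 3.1(b) completes the proof. ∎

**Proof of Corollary 3.8.** Take $\mathcal P_0=\{1\}$ and $\mathcal P_1=\{s/\int s\,d\mu:s\in\mathbb S\}$. Then $1\le p_0+p_1\le2/\alpha$, and the bracket in the statement equals $\langle p-1,p'-1\rangle$. Apply Theorem 3.1(a) and (c). ∎
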